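# A time-invariant polynomial solver for encrypted semialgebraic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which parametric polynomial optimization problems can be solved exactly by iterating one polynomial map, as is natural under homomorphic encryption. The iteration must converge from every initial state of a compact set that remains invariant under arithmetic noise. We prove that such a solver exists if and only if the graph of the minimizers contains a compact semialgebraic set covering all admissible data. Neither convexity nor uniqueness is needed. The average error decays polynomially, down to a level set by the noise and the drift of the data. For convex constraints with independent active gradients, every output is feasible, even if the constraints are encrypted. The state evolves on a product of annuli, and we show that no convex state set works, already for a scalar quadratic program. Finally, we give explicit solvers for the minimum of two numbers and for quadratic programs over products of balls. The latter has constant multiplicative depth per step and polynomial iteration complexity.

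## I. Introduction

Homomorphic encryption allows a server to solve optimization problems on data that it cannot read, provided that it only adds and multiplies. Inequality constraints are the main difficulty. The minimizer typically has a kink wherever the active set changes, and standard solvers reproduce this kink by a comparison or a projection.

Schlor, Iannelli, Kim, Shim and Allgöwer [1] showed that exact convergence and feasible iterates are nevertheless possible for a convex quadratically constrained quadratic program (QCQP) with one ellipsoidal constraint. Their penalty has a degree that grows without bound, and their step size tends to zero. In applications such as model predictive control (MPC), one would rather run the same circuit forever while the data change and the cryptosystem injects noise.

In this paper, we characterize when this can be done without giving up exactness.

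### A. Related work

Encrypted projected gradient methods leave the projection to another party [2]. The recent method [3] uses a polynomial surrogate of the constraints and leaves some nonpolynomial steps to the client. The comparison method [4] iterates a fixed polynomial, but the data enter through the initial state, so it must be restarted when they change.

The convergence speed, encrypted constraint parameters, and more general problems are left open in [1]. That method can be exponentially slow. Minimize $qx$ over $[-1,1]$ with penalty weight $1/2$, the least weight valid for all $|q|\le1$. Then $x_{k+1}=x_k-\gamma_k(q+x_k^{2k-1})$ with $\gamma_k\le1/(2k-1)$, so $x_1=0$ gives $|x_k|\le|q|(1+\ln k)$. For $q=2\varepsilon$, the cost gap is at least $\varepsilon$ while $k\le e^{1/(4\varepsilon)-1}$.

Our question resembles Smale's question on purely iterative root finding [5]. It has a negative answer for complex rational maps [6] and a positive one if conjugation is allowed [7]. These works permit division and ask for convergence from generic initial points. We borrow the idea of a tower of iterations from [8].

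The closest characterization that we know is due to Hemery and Fages [9]. They identify the functions stabilized by mass-action systems, on a suitable basin of attraction, with algebraic functions. Robust simulation of discrete computations by polynomial dynamics is studied in [10], and semialgebraic functions are represented using nonpolynomial activations in [11]. Two classical ingredients of our construction are root isolation through derivatives, as in [12], and the saddle-node bifurcation on a circle [13].

### B. Contribution

For time-invariant polynomial iterations, we prove that

- an exact, globally convergent solver exists precisely when the graph of the minimizers contains a compact semialgebraic set covering all data, and it can be made robust to noise and drift (Theorem 1),
- all outputs can be kept feasible for regular convex constraints, which covers the problem of [1] with all parameters encrypted (Theorem 2), and
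- the state set cannot in general be convex (Theorem 3).

The general construction can be very large. For strongly convex quadratic costs over products of balls, we therefore also give a solver that needs one matrix-vector product and linearly many further operations per step (Theorem 4).

### C. Notation

By $|\cdot|$ we denote the Euclidean or Frobenius norm. We identify $\mathbb C$ with $\mathbb R^2$, and all polynomials are real. Positive constants $c,C$ may change from line to line.

We use the following standard facts [14]. Projections of semialgebraic sets are semialgebraic, and semialgebraic families of nonempty sets have semialgebraic selections. A closed semialgebraic set is a finite union of sets $\{p_1\ge0,\dots,p_l\ge0\}$ with polynomials $p_j$ (*finiteness theorem*). If $\omega,e$ are continuous semialgebraic functions on a compact set and $\omega$ vanishes wherever $e$ does, then $|\omega|^L\le C|e|$ for some $L\in\mathbb N$ (*Łojasiewicz inequality*).

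## II. Problem setup and main idea

### A. Problem setup

The encrypted data $\theta$ lie in a public, nonempty, compact semialgebraic set $\Theta$. For polynomials $f,g_1,\dots,g_m$, we consider

$$
\mathcal X^\star(\theta)=\arg\min_{x\in\mathcal C(\theta)}f(x,\theta),\qquad
\mathcal C(\theta)=\{x\in\mathbb R^n\mid g_i(x,\theta)\le0\ \ \forall i\}. \tag{1}
$$

The optimal value is $f^\star(\theta)$. The graph $\mathcal G=\{(\theta,x)\mid\theta\in\Theta,\ x\in\mathcal X^\star(\theta)\}$ is semialgebraic. The server runs

$$
z_{k+1}=\Phi(z_k,\theta_k)+w_k,\qquad x_k=h(z_k,\theta_k), \tag{2}
$$

where $\theta_k\in\Theta$ and $w_k$ collects the arithmetic errors of one step. A trajectory is *nominal* if $\theta_k\equiv\theta$ and $w_k\equiv0$.

**Definition 1.** A *solver* consists of polynomial maps $\Phi,h$ and a nonempty compact semialgebraic set $K$ such that

- (S1) $\Phi(K\times\Theta)\subset\operatorname{int}K$, and
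- (S2) on every nominal trajectory with $z_0\in K$, the output $x_k$ converges to a point of $\mathcal X^\star(\theta)$.

The solver is *feasible* if $h(z,\theta)\in\mathcal C(\theta)$ on all of $K\times\Theta$.

Condition (S1) keeps the state in $K$ under small noise and arbitrary changes of the data. Mere invariance would not. For instance, $z^+=z+(\theta^2-z^2)/2$ with $|\theta|\le1$ preserves $[0,1]$ and converges there to $|\theta|$, but for $\theta=0$ it diverges from every negative state.

### B. Main idea

For $|a|\le1$, consider the equation

$$
1-(t+a)^2=0,\qquad t\in[-1,1]. \tag{3}
$$

It always has a solution. Moreover, $t+a=1$ is possible only if $a\ge0$, and $t+a=-1$ only if $a\le0$. Thus (3) performs an exact comparison, because the wrong answer lies outside $[-1,1]$.

If $t$ is the cosine of an angle, the restriction to $[-1,1]$ needs no projection. We let the angle rotate at a speed that vanishes only at solutions. When a solution disappears, the angle travels around the circle to another one.

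We first reduce (1) to finitely many equations of this kind. We then run all rotations simultaneously and show that they converge.

## III. Sequence of scalar equations

### A. Design of the equations

Consider polynomials $P_j(t_1,\dots,t_j,\theta)$, $j=1,\dots,r$. A *partial solution* of length $j$ is a point of $[-1,1]^j$ at which $P_1,\dots,P_j$ vanish. For $j=r$, we call it a *solution*.

**Definition 2.** The polynomials form a *tower* if, for every $\theta\in\Theta$ and $0\le j<r$, every partial solution of length $j$ extends to one of length $j+1$.

A *quantity* is a polynomial in $(t_1,\dots,t_r,\theta)$. Each of the following operations extends a tower by one equation in a new variable $t$.

*Comparison.* Scale a quantity $a$ so that $|a|\le1$ at all solutions, and append (3). At every solution, $y=t+a$ satisfies $y\in\{-1,1\}$ and $ya=|a|$. This gives maxima and minima of quantities. It also gives the selection $\frac{1+y}2b+\frac{1-y}2b'$, which equals one of the vectors $b,b'$ even if $a=0$.

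*Bracketed root.* Let $l,l'$ be quantities and $p(x,\theta)$ a polynomial with scalar $x$. Put $x(t)=\frac{1-t}2l+\frac{1+t}2l'$ and, after one comparison, append

$$
\max\{0,-p(l,\theta)p(l',\theta)\}\;p(x(t),\theta)=0 .
$$

This equation is always solvable in $[-1,1]$. If $p(l,\theta)p(l',\theta)<0$, every solution gives a root of $p$ between $l$ and $l'$.

**Proposition 1.** Let $\mathcal S\subset\Theta\times\mathbb R^n$ be a compact semialgebraic set that projects onto $\Theta$. There are a tower and a vector $H$ of quantities with $(\theta,H)\in\mathcal S$ at every solution.

*Proof.* Choose $L$ with $\mathcal S\subset\Theta\times(-L,L)^n$. For a polynomial $p(x,\theta)$ with scalar $x$, we construct a finite list $\Lambda(p)$ of quantities that contains $\pm L$ and has the following property. At every solution with $p(\cdot,\theta)\not\equiv0$, its values include all roots of $p(\cdot,\theta)$ in $(-L,L)$.

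If $p$ does not depend on $x$, take $\Lambda(p)=\{\pm L\}$. Otherwise, add to $\Lambda(\partial_xp)$ a bracketed root of $p$ for each pair in $\Lambda(\partial_xp)$.

To check the property, let $x\in(-L,L)$ be a root of $p(\cdot,\theta)\not\equiv0$. Then $\partial_xp(\cdot,\theta)\not\equiv0$. If $x$ is a root of this derivative, it is already listed. Otherwise, let $l<x<l'$ be the nearest points among $\pm L$ and the roots of the derivative. Both are listed, and $p$ is strictly monotone on $[l,l']$. Hence their bracketed root is $x$.

Now let $\sigma$ be a semialgebraic selection of $\mathcal S$. The graph of a coordinate $\sigma_i$ is described by the signs of finitely many polynomials $p(x,\theta)$. For each $\theta$, one of them vanishes at $\sigma_i(\theta)$ without vanishing identically in $x$. Otherwise, all signs would be constant for $x$ near $\sigma_i(\theta)$, and the graph would contain an interval above $\theta$. Combining the lists of these polynomials over all coordinates gives finitely many candidate vectors. At every solution, one candidate equals $\sigma(\theta)$.

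By the finiteness theorem, $\mathcal S=\bigcup_i\bigcap_j\{p_{ij}\ge0\}$. The residual $\min_i\max_j\max\{0,-p_{ij}\}$ is nonnegative and vanishes exactly on $\mathcal S$. Evaluate it at all candidates by comparisons, and successively select the candidate with the smaller residual. The result $H$ has residual zero, however ties are resolved. ∎

### B. Feasibility of the output

For feasibility away from the solutions, we use the following condition. It places no restriction on the cost.

**Assumption 1.** The $g_i$ are convex in $x$. The sets $\mathcal C(\theta)$ are nonempty and uniformly bounded. At every minimizer, the gradients of the active constraints are linearly independent.

This holds for the ellipsoid $(x-v)^\top A(x-v)\le1$ of [1], for any compact semialgebraic set of data $(Q,q,A,v)$ with $A\succ0$.

**Proposition 2.** Under Assumption 1, $\mathcal G$ is compact. Further, there are a tower and a polynomial map $H$ such that $H\in\mathcal X^\star(\theta)$ at every solution, and $H(t,\theta)\in\mathcal C(\theta)$ on all of $[-2,2]^r\times\Theta$.

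*Proof.* At a minimizer, some direction decreases all active constraints, so a strictly feasible point exists. Strictly feasible points are dense in $\mathcal C(\theta)$ by convexity, and each remains feasible for nearby data. Hence limits of minimizers are minimizers, and $\mathcal G$ is compact. A partition of unity and the Weierstrass theorem give a polynomial map $v$ and $\delta>0$ with $g_i(v(\theta),\theta)\le-\delta$ on $\Theta$.

Let $G_i(x,s,\theta)=g_i(x,\theta)+s_i^2$, and let $J$ be the Jacobian of $G$ in $(x,s)$. If $x\in\mathcal X^\star(\theta)$ and $G=0$, then $J$ has full row rank. Apply Proposition 1 to the compact set of all such $(\theta,x,s)$, augmented by $W=J^\top(JJ^\top)^{-1}$. This gives quantities $x,s,W$. Define

$$
R=|G|^2+|I-JW|^2,\qquad (x',s')=(x,s)-WG .
$$

On $[-2,2]^r\times\Theta$, Taylor's formula gives $G(x',s',\theta)=(I-JW)G+O(|G|^2)$. Therefore $g_i(x',\theta)\le CR$.

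Take an upper bound $\bar R>0$ of $R$ and an integer $p\ge C\bar R/\delta$. Set

$$
\lambda=(1-R/\bar R)^p,\qquad H=\lambda x'+(1-\lambda)v(\theta).
$$

Then $0\le\lambda\le(1+pR/\bar R)^{-1}\le\delta/(\delta+CR)$. By convexity, $g_i(H,\theta)\le\lambda CR-(1-\lambda)\delta\le0$. At a solution, $R=0$ and $H=x$. ∎

**Remark 1.** Independence cannot be replaced by strict feasibility. Maximize $x$ subject to $x\ge-2$, $x\le\theta$ and $x\le-\theta$, with $|\theta|\le1$. A limit point $\bar z$ of a nominal trajectory for $\theta=0$ has $h(\bar z,0)=0$. Feasibility would require $h(\bar z,\theta)\le-|\theta|$, which no polynomial vanishing at zero satisfies.

## IV. Coupled rotations

Let $P(t,v)$ be a polynomial of degree at most $D$ in $t$, whose input $v$ ranges over a compact set. A *rotor* for $P$ with exponent $N$ has a state $\zeta$ in the annulus $\mathcal A=\{\zeta\in\mathbb C\mid\frac34\le|\zeta|\le\frac54\}$, the output $t=\operatorname{Re}\zeta^2$, and the update

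$$
\zeta^+=\zeta\,(1+\mathrm iu)\,\frac{3-|\zeta|^2}{2}+w,\qquad
u=\eta\Big(|\zeta|^{2D}P\big(t/|\zeta|^2,v\big)\Big)^N. \tag{4}
$$

The factor $|\zeta|^{2D}$ clears all denominators, so the update is polynomial. With the angle $\varphi=2\arg\zeta$, lifted to $\mathbb R$, we have $t=|\zeta|^2\cos\varphi$.

**Requirement 1** (Scaling). The gain $\eta>0$ is so small that, for all inputs, $|u|\le\frac12$ on $\mathcal A$ and $\gamma_+|\partial_t(P^N)|\le1$ on $[-1,1]$, where $\gamma_+=2^{DN+1}\eta$.

All rotors below satisfy this requirement.

**Lemma 1.** If $\zeta\in\mathcal A$ and $|w|\le\frac1{10}$, then $\zeta^+\in\operatorname{int}\mathcal A$ and

$$
\varphi^+=\varphi+\gamma P(\cos\varphi,v)^N+O(|w|), \tag{5}
$$

$$
\big||\zeta^+|-1\big|\le\tfrac12\big||\zeta|-1\big|+u^2+|w|. \tag{6}
$$

Here, $\gamma\in[\gamma_-,\gamma_+]$ for a constant $\gamma_->0$. For each fixed such $\gamma$, the map $\psi\mapsto\psi+\gamma P(\cos\psi,v)^N$ is nondecreasing.

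*Proof.* For $\varrho=|\zeta|$, we have $\varrho(3-\varrho^2)/2=1-(\varrho-1)^2(\varrho+2)/2\in[0.89,1]$. Also, $1\le|1+\mathrm iu|\le\min\{1.12,1+u^2\}$. This gives invariance and (6). Without noise, $\varphi$ changes by $2\arctan u$. Thus (5) holds with $\gamma=2\eta|\zeta|^{2DN}\arctan(u)/u$, extended continuously to $u=0$. Monotonicity follows from Requirement 1. ∎

Given a tower, let $D\ge1$ bound the degree of each $P_j$ in $t_j$. We use one rotor for each $P_j$, with input $(t_1,\dots,t_{j-1},\theta)\in[-2,2]^{j-1}\times\Theta$ and the even exponent

$$
N_j=(4D)^j. \tag{7}
$$

This defines a polynomial map $\Phi$ on $K=\mathcal A^r$ that satisfies (S1). Its fixed points are exactly the states where all $|\zeta_j|=1$ and $t$ is a solution.

A rotor could be pushed past its zero again and again by the errors of earlier rotors. The growth of the exponents in (7) prevents this.

**Proposition 3.** Every nominal trajectory in $K$ converges to a fixed point.

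*Proof.* Put $N_0=1$ and $\alpha_j=1/(2DN_j)$. We show by induction that $\zeta_1,\dots,\zeta_j$ converge at rate $O(k^{-\alpha_j})$ to points of the unit circle that give a partial solution. Constants in this proof may depend on the trajectory.

For rotor $j$, write $N=N_j$ and $\alpha=\alpha_{j-1}$. Then $N\alpha=2$ and $\alpha\le\frac12$. By (5),

$$
\varphi_{k+1}=\varphi_k+\gamma_kF_k(\varphi_k)^N,
$$

where $F_k(\psi)$ is $P_j$ at $t_j=\cos\psi$ and the current input. By induction, $F_k=F+O(k^{-\alpha})$ uniformly, for a trigonometric polynomial $F$ of degree at most $D$. By the tower property, $F$ has a zero $\psi$.

Let $b_k=\psi-k^{-\alpha}$. Then $F_k(b_k)^N=O(k^{-2})$, whereas $b_{k+1}-b_k\ge\alpha(k+1)^{-1-\alpha}$. Hence there is $k_0$ with

$$
b_k+\gamma_+F_k(b_k)^N\le b_{k+1}\qquad\text{for }k\ge k_0.
$$

Add a multiple of $2\pi$ to $\psi$ so that $\varphi_{k_0}\le b_{k_0}$. By monotonicity, $\varphi_k\le b_k$ for all $k\ge k_0$. Since $\varphi_k$ is nondecreasing, it has a limit $\varphi_\infty$, and $F(\varphi_\infty)=0$.

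It remains to bound $d_k=\varphi_\infty-\varphi_k$. If $F\equiv0$, the increments are $O(k^{-2})$, so $d_k=O(1/k)$. Otherwise, the zeros of $F$ have order at most $2D$, and $|F(\varphi_l)|\ge c\,d_l^{2D}$ for large $l$. Suppose that $d_{2k}\ge k^{-\alpha_j}$ for a large $k$. Then, for $k\le l<2k$,

$$
|F_l(\varphi_l)|\ge c\,k^{-1/N}-O(k^{-2/N})\ge\tfrac c2k^{-1/N}.
$$

This gives $\varphi_{2k}-\varphi_k\ge\gamma_-(c/2)^N$, which is impossible for large $k$. Thus $d_k=O(k^{-\alpha_j})$ in both cases. Finally, $u_k=O(d_k)$, and (6) gives $|\zeta_j|=1+O(k^{-\alpha_j})$. ∎

To quantify the effect of the initial state, the noise and the drift, let

$$
S_T=\sum_{k<T}\big(|w_k|+|\theta_{k+1}-\theta_k|\big).
$$

**Proposition 4.** Let $\omega\ge0$ be a continuous semialgebraic function on $K\times\Theta$ that vanishes at the fixed points. There are $C,\alpha>0$ such that every trajectory with $z_0\in K$ and $|w_k|\le\frac1{10}$ satisfies

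$$
\frac1T\sum_{k<T}\omega(z_k,\theta_k)\le C\Big(\frac{1+S_T}{T}\Big)^{\alpha}\qquad\text{for all }T\ge1. \tag{8}
$$

*Proof.* See Appendix A. ∎

We now obtain the main results.

**Theorem 1.** Problem (1) has a solver if and only if $\mathcal G$ contains a compact semialgebraic set that projects onto $\Theta$. In that case, there is a solver whose nominal state trajectories converge and which satisfies (8) with $\omega=\operatorname{dist}((\theta,h(z,\theta)),\mathcal G)$.

In particular, a problem with unique minimizers has a solver if and only if the minimizer depends continuously on the data.

*Proof.* For sufficiency, take the tower of Proposition 1, set $h=H(t,\theta)$, and apply Lemma 1 and Propositions 3 and 4.

Conversely, let a solver be given and write $\Phi_\theta=\Phi(\cdot,\theta)$. By Hilbert's basis theorem, finitely many of the equations in

$$
V=\{(z,\theta)\in K\times\Theta\mid h(\Phi_\theta^k(z),\theta)=h(z,\theta)\ \ \forall k\in\mathbb N\}
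$$

imply all the others. Hence $V$ is compact and semialgebraic, and so is its image under $(z,\theta)\mapsto(\theta,h(z,\theta))$. Trajectories starting in $V$ have constant output, so this image lies in $\mathcal G$ by (S2).

For each $\theta$, the limit points of a nominal trajectory form a nonempty forward invariant set on which the output is constant. These points belong to $V$, so the image projects onto $\Theta$.

The last claim holds because a function on $\Theta$ is continuous exactly when its graph is compact. ∎

For example, Theorem 1 covers the global minimization of every polynomial cost over a fixed nonempty compact feasible set.

**Theorem 2.** Under Assumption 1, Problem (1) has a feasible solver. There are $C,\alpha>0$ such that, for all $z_0\in K$, all data sequences and all $|w_k|\le\frac1{10}$,

$$
x_k\in\mathcal C(\theta_k)\ \ \forall k,\qquad
\frac1T\sum_{k<T}\big(f(x_k,\theta_k)-f^\star(\theta_k)\big)\le C\Big(\frac{1+S_T}{T}\Big)^\alpha .
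$$

*Proof.* Use the tower and output of Proposition 2, noting that $|t_j|\le25/16$ on $K$. Since $\mathcal G$ is compact, $f^\star$ is continuous and semialgebraic. Apply Proposition 3, and Proposition 4 with $\omega=f(h,\theta)-f^\star(\theta)$. ∎

### A. Necessity of a nonconvex state set

The following instance of the problem in [1] has the minimizer $\max\{\theta,0\}$:

$$
\min_x\ \tfrac12x^2-\theta x\quad\text{s.t.}\quad(x-1)^2\le1,\qquad\theta\in[-1,1]. \tag{9}
$$

**Theorem 3.** Problem (9) has no solver with a convex set $K$, whatever the degree and the state dimension.

*Proof.* Suppose that there is one. Every fixed point in $K$ has output $\max\{\theta,0\}$. Hence, for some $L$,

$$
|h(z,\theta)-\max\{\theta,0\}|^L\le C|z-\Phi(z,\theta)|\qquad\text{on }K\times\Theta. \tag{10}
$$

For a vector $b$, consider the perturbed fixed-point equation

$$
z-\Phi(z,\theta)=\theta^{2L}b. \tag{11}
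$$

By the theorems of Sard and Fubini, we can choose $b$ so that all solutions $z$ are nondegenerate for almost every $\theta>0$. The exceptional set is semialgebraic and hence finite. For small $\theta>0$, the map $\Phi_\theta+\theta^{2L}b$ sends the convex set $K$ into its interior. Its fixed-point index is one, so (11) has an odd number of solutions in $K$.

For small $\theta>0$, these solutions form bounded semialgebraic branches. By Puiseux's theorem, each branch is $Z(\theta^{1/p})$ with $Z$ real analytic near zero. We take $p$ minimal. The point $Z(0)$ is fixed by $\Phi_0$, so it lies in $\operatorname{int}K$. By analyticity, $(z,\theta)=(Z(\tau),\tau^p)$ also solves (11) in $K$ for small negative $\tau$.

If $p$ is even, then $Z(-\theta^{1/p})$ is a branch with the same minimal $p$. It is a different branch, since otherwise $Z$ would be even and $p$ would not be minimal. The branches with even $p$ thus come in pairs, and some branch has odd $p$.

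For that branch, (10) and (11) give

$$
h(Z(\tau),\tau^p)=\max\{\tau^p,0\}+O(\tau^{2p})
$$

on both sides of zero. The left side is analytic. Its coefficient of $\tau^p$ would have to be both one and zero, a contradiction. ∎

### B. Encrypted implementation

The coefficients of $\Phi$ and $h$ depend only on the public problem family. Every step evaluates the same circuit on bounded numbers, so a fixed bootstrapping schedule can be used. The error made in evaluating $h$ is not fed back. It only adds to the returned point.

No stopping test is needed. For constant data, convex cost and $|w_k|\le\bar w\le\frac1{10}$, the mean of the first $T$ outputs in Theorem 2 is feasible and has cost gap at most $C(1/T+\bar w)^\alpha$. We claim no such uniform bound for a single output, since noise may send a rotor on another turn.

## V. Examples: $\min(a,b)$ and products of balls

In the following solvers, the relevant zeros are sign changes, and the exponent $N=1$ suffices.

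**Lemma 2.** Consider a rotor with $N=1$ and constant input, and let $0<\mu\le\delta\le1$. Suppose that

1. $P$ has a zero in $[-1,1]$ and changes sign at each such zero,
2. the closed intervals of radius $\delta$ around these zeros are disjoint and lie in $(-1,1)$, and
3. $|P|\ge\mu$ at all points of $[-1,1]$ at distance at least $\delta$ from these zeros.

If $|w_k|\le c\mu$, then all but $C/\mu$ outputs are within $C\delta$ of such a zero. The constants do not depend on $\mu$, $\delta$, the input or the initial state.

*Proof.* See Appendix B. ∎

For feasibility, we use $\chi_\ell(\rho)=\big(1+\frac{1-\rho}{2\ell}\big)^\ell$. We have $\chi_\ell(1)=1$, and the inequality of arithmetic and geometric means gives

$$
\rho\,\chi_\ell(\rho)^2\le1\qquad\text{for }0\le\rho\le2\ell+1. \tag{12}
$$

### A. Minimum of two numbers

Let $a,b\in[0,1]$ and $d=a-b$. Run one rotor with $N=1$ for $P=1-(t+d)^2$, and set

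$$
y=t+d,\qquad x=\frac{a+b}2-\frac d2\,y\,\chi_3(y^2).
$$

Since $y^2<7$, (12) shows that $x$ always lies between $a$ and $b$. In particular, its error is at most $|d|$.

If $|d|\ge2\varepsilon$, Lemma 2 applies with $\delta=\mu=\varepsilon$. Indeed, at distance at least $\varepsilon$ from the zero, both factors of $|P|=|1-y||1+y|$ are at least $\varepsilon$, and one is at least $1$.

Thus, under noise at most $c\varepsilon$, all but $C/\varepsilon$ outputs are within $\varepsilon$ of $\min(a,b)$. The solver has two real states. It does not need the encrypted reciprocal $4/(a-b)^2$ assumed in [1].

### B. Quadratic programs over products of balls

Let $x=(x^1,\dots,x^m)\in\mathbb R^n$ be split into blocks, and consider

$$
\min_x\ \tfrac12x^\top Qx+q^\top x\quad\text{s.t.}\quad|x^i|\le1\ \ \forall i, \tag{13}
$$

with encrypted $\theta=(Q,q)$, $\kappa^{-1}I\preceq Q\preceq I$ and $|q|\le\sqrt m$. After scaling, this includes linear MPC with a strictly convex quadratic cost and box constraints on the inputs. Let $x^\star(\theta)$ be the minimizer.

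**Theorem 4.** Problem (13) has a feasible solver with $n+8m$ real states. Each step uses one product with $Q$ and $O(n)$ further operations, and its multiplicative depth is an absolute constant. There is $B$, bounded by a polynomial in $m$ and $\kappa$, such that

$$
\sum_{k<T}|x_k-x^\star(\theta_k)|^7\le B(1+S_T)
$$

for all $T$, all $z_0\in K$, all data sequences and all $|w_k|\le1/B$.

In particular, a nominal trajectory has at most $B\varepsilon^{-7}$ outputs with error above $\varepsilon$.

The state consists of $\xi\in\mathbb R^n$ with $|\xi^i|\le2$ and four rotors per block. Put

$$
b=\xi-\frac{Q\xi+q}{3\sqrt m}.
$$

For block $i$, let $a=(1-|b^i|^2)/10\in[-0.8,0.1]$. Its rotors have $N=1$, input $a$, and the polynomials

$$
1-(t_1+a)^2,\qquad t_2^3-a,\qquad t_3^6-a,\qquad(1-10a)(1+t_4)^2-1 .
$$

The output of the block is defined by

$$
\sigma=\tfrac12(1+t_1+a),\quad s=1+(1-\sigma)t_4,\quad
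\rho=s^2|b^i|^2+10(\sigma t_2t_3)^2,\quad x^i=\chi_\ell(\rho)\,s\,b^i .
$$

Here, $\ell$ is an absolute constant with $\rho\le2\ell+1$ for all states. The output estimates the projection of $b$, and $\xi$ follows it according to

$$
\xi^+=\xi+\eta_0|x-\xi|^6(x-\xi). \tag{14}
$$

The choice of $\eta_0$ and the proof are given in Appendix C.

## VI. Summary and Outlook

We characterized the problems that can be solved exactly by iterating one polynomial map on a robustly invariant compact set. Growing degrees and vanishing step-size schedules are unnecessary, and feasibility can be maintained for regular convex constraints with encrypted, time-varying parameters. In return, the state set must in general be nonconvex.

The general theorems give no useful bounds on the length of the tower or on the exponent $\alpha$. Theorem 4 has polynomial bounds, but its constants are not optimized, and we have not tested an encrypted implementation. It remains open whether polynomial bounds hold for general convex QCQPs, and whether the last output can converge uniformly in the initial state.

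## Appendix

### A. Proof of Proposition 4

Write $\nu=(1+S_T)/T$, and let $\langle\cdot\rangle$ denote the average over $0\le k<T$. Since $\omega$ is bounded, we may assume $\nu\le1$. Let $e_j=|\Phi_j(z,\theta)-\zeta_j|$. We show by induction that $\langle e_j\rangle$ is at most a constant times a positive power of $\nu$. The Łojasiewicz and Jensen inequalities, applied to $\omega$ and $\sum_je_j$, then give (8).

Let $v_k$ be the value of $(\zeta_1,\dots,\zeta_{j-1},\theta)$ at time $k$. Let $E\subset\mathcal A^{j-1}\times\Theta$ be the nonempty compact set where $e_1=\dots=e_{j-1}=0$. Put

$$
\delta_k=\operatorname{dist}(v_k,E)+|v_{k+1}-v_k|+|w_k|.
$$

The induction hypothesis and the same two inequalities give $\langle\delta\rangle\le C\nu^\beta$ for some $\beta\in(0,1]$. For $j=1$, this is immediate.

Let $M=\lceil\nu^{-\beta/3}\rceil\le T$, and split the time indices into at most $2T/M$ intervals of length at most $M$. Fix one interval, and let $\Delta$ be the sum of $\delta_k$ over it. Throughout this interval, $v_k$ is within $\Delta$ of a single point $\bar v\in E$.

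By the tower property, $P_j$ at $\bar v$ vanishes at some $t_j=\cos\psi$. Choose $\psi$ at or above the first angle of rotor $j$ in the interval, and within $2\pi$ of it. Then $d_k=\max\{0,\varphi_k-\psi\}$ starts at zero. Monotonicity in Lemma 1 and $N_j\ge2$ give

$$
d_{k+1}\le d_k+C_0(d_k+\Delta)^2+C_0|w_k|.
$$

If $M\Delta\le1/(C_0(C_0+2)^2)$, induction over the interval shows $d_k\le(C_0+1)\Delta$. The angle then advances by a bounded amount. Since $u\ge0$, (5) gives $\sum u_k\le C$ over the interval. In the opposite case, $\sum u_k\le M/2\le CM^2\Delta$.

Adding over all intervals yields

$$
\langle u\rangle\le C\big(1/M+M^2\langle\delta\rangle\big)\le C\nu^{\beta/3}.
$$

Summing (6) gives $\langle||\zeta_j|-1|\rangle\le C(\nu+\langle u\rangle)$. Since $e_j\le C(u+||\zeta_j|-1|)$, the induction is complete. ∎

### B. Proof of Lemma 2

The preimage under the cosine of the given intervals is a union of disjoint closed intervals. On the gaps between them, $F(\psi)=P(\cos\psi)$ has alternating signs and $|F|\ge\mu$. Call such an interval $[\psi_1,\psi_2]$ *attracting* if $F(\psi_1)>0>F(\psi_2)$. Each gap borders exactly one attracting interval.

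Choose $c$ so that the noise term in (5) is at most $\gamma_-\mu/2$. For an attracting interval, monotonicity shows that $\varphi\le\psi_2$ implies $\varphi^+\le\psi_2$, and that $\varphi\ge\psi_1$ implies $\varphi^+\ge\psi_1$. The angle can therefore neither leave this interval nor jump over it.

In a gap, the angle moves toward the adjacent attracting interval by at least $\gamma_-\mu/2$ per step. Hence the times spent in gaps form one interval of length at most $C/\mu$.

At all other times, $\cos\varphi$ is within $\delta$ of a zero, and $|u|\le C\delta$. By (6), $||\zeta|-1|\le C\delta$ then holds except for $O(1+\log(1/\delta))$ steps after the start and after the passage through a gap. The claim follows from $t=|\zeta|^2\cos\varphi$. ∎

### C. Proof of Theorem 4

The operation count follows from the formulas. We prove the remaining claims in three steps.

*Invariance.* By (12), $|x^i|^2\le\rho\chi_\ell(\rho)^2\le1$, so every output is feasible. Take $\eta_0\le(3\sqrt m)^{-6}$. Then $\tau=\eta_0|x-\xi|^6\le1$. If $|\xi^i|\le\frac32$, this bound is preserved by (14). Otherwise, $\tau\ge\eta_0/64$, and $|\xi^i|$ decreases by at least $\eta_0/128$. With Lemma 1, this gives (S1) and invariance for $|w_k|\le\eta_0/128$.

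*Accuracy of the projection.* Let $\Pi$ be the projection onto the feasible set of (13), and put $e^i=|x^i-\Pi(b)^i|$. Fix a block and a small $\varepsilon>0$. First suppose that $a$ is constant and $|w_k|\le c\varepsilon^3$. Lemma 2 applies with $\mu=\varepsilon^3/4$ to

- rotor 1 if $|a|\ge\varepsilon^2$, with $\delta=\varepsilon^2/2$, as in Section V-A,
- rotor 2 always, with $\delta=\varepsilon$, since $|t^3-a|\ge|t-a^{1/3}|^3/4$,
- rotor 3 if $a\ge\varepsilon^2$, with $\delta=\varepsilon$, since $|t^6-a|\ge a^{5/6}\big||t|-a^{1/6}\big|$, and
- rotor 4 if $a\le\varepsilon^2$, with $\delta=\varepsilon$, since its polynomial has modulus at least $\big||b^i|(1+t)-1\big|$ on $[-1,1]$.

Outside $C\varepsilon^{-3}$ steps, we therefore have

$$
\begin{aligned}
a>\varepsilon^2:&\quad\sigma=1+O(\varepsilon),\quad t_2^2t_3^2=a+O(\varepsilon),\\
a<-\varepsilon^2:&\quad\sigma=O(\varepsilon),\quad1+t_4=1/|b^i|+O(\varepsilon),\\
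|a|\le\varepsilon^2:&\quad t_4=O(\varepsilon),\quad t_2^2=O(\varepsilon).
\end{aligned}
$$

In each case, $s=1/\max\{1,|b^i|\}+O(\varepsilon)$ and $\rho=1+O(\varepsilon)$. Hence $e^i=O(\varepsilon)$.

For varying $a$, let $S^i=\sum_{k<T}(|a_{k+1}-a_k|+|w_k|)$. Split time greedily into at most $1+C\varepsilon^{-3}S^i$ intervals on which this sum, without its last term, is at most $c\varepsilon^3$. On each interval, the variation of $a$ acts as additional noise. Thus $e^i_k>C\varepsilon$ for at most $C\varepsilon^{-6}(1+S^i)$ indices. Summing over dyadic $\varepsilon$ and using $e^i_k\le2$ gives

$$
\sum_{k<T}(e_k^i)^7\le C(1+S^i), \tag{15}
$$

with an absolute constant $C$.

*Closing the loop.* Below, $B_0,B_1,B_2$ are polynomially bounded in $m,\kappa$ and independent of $\eta_0$. The map $\xi\mapsto\Pi(b)$ has the fixed point $x^\star(\theta)$ and contraction factor $1-\lambda$, where $\lambda=1/(3\kappa\sqrt m)$. Hence $x^\star$ has a polynomially bounded Lipschitz constant. Put

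$$
V_k=|\xi_k-x^\star(\theta_k)|,\qquad r_k=|x_k-\xi_k|,\qquad e_k=|x_k-\Pi(b_k)|,
$$

and $d_k=|w_k|+|\theta_{k+1}-\theta_k|$. By (14), the bound $r_k\le2V_k+e_k$, and Young's inequality,

$$
\begin{aligned}
V_{k+1}&\le V_k-\eta_0r_k^6(\lambda V_k-e_k)+B_0d_k\\
&\le V_k-\tfrac14\eta_0\lambda r_k^7+B_0(\eta_0e_k^7+d_k).
\end{aligned}
$$

Summation over $k<T$ yields

$$
\eta_0\sum r_k^7\le B_1\Big(1+S_T+\eta_0\sum e_k^7\Big).
$$

On the other hand, $|\xi_{k+1}-\xi_k|\le\eta_0r_k^7+d_k$. Applying (15) to all blocks gives

$$
\sum e_k^7\le B_2\Big(1+S_T+\eta_0\sum r_k^7\Big).
$$

Choose $\eta_0=\min\{(3\sqrt m)^{-6},1/(2B_1B_2)\}$. The two inequalities then bound $\sum e_k^7$ and $\sum r_k^7$ by polynomial multiples of $1+S_T$.

Finally, contraction gives $\lambda V_k\le r_k+e_k$ and $|x_k-x^\star(\theta_k)|\le V_k+e_k$. This proves the stated bound. On a nominal trajectory, $S_T=0$, so the errors tend to zero and (S2) holds. ∎

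## References

[1] S. Schlor, A. Iannelli, J. Kim, H. Shim, and F. Allgöwer, "A polynomial-based QCQP solver for encrypted optimization," in *Proc. IEEE CDC*, 2025, pp. 7885–7891.

[2] A. B. Alexandru, M. Morari, and G. J. Pappas, "Cloud-based MPC with encrypted data," in *Proc. IEEE CDC*, 2018.

[3] J. Suh, Y. Jang, J. Kim, and T. Tanaka, "Variational encrypted model predictive control," arXiv:2603.19450, 2026.

[4] J. H. Cheon, D. Kim, and D. Kim, "Efficient homomorphic comparison methods with optimal complexity," in *Proc. ASIACRYPT*, 2020.

[5] S. Smale, "On the efficiency of algorithms of analysis," *Bull. Amer. Math. Soc.*, vol. 13, 1985.

[6] C. McMullen, "Families of rational maps and iterative root-finding algorithms," *Ann. of Math.*, vol. 125, 1987.

[7] M. Shub and S. Smale, "On the existence of generally convergent algorithms," *J. Complexity*, vol. 2, 1986.

[8] P. Doyle and C. McMullen, "Solving the quintic by iteration," *Acta Math.*, vol. 163, 1989.

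[9] M. Hemery and F. Fages, "Algebraic biochemistry: A framework for analog online computation in cells," in *Proc. CMSB*, 2022.

[10] O. Bournez, "One polynomial field for every Euler step and the flow: Polynomial dynamics for P and PSPACE," arXiv:2610.40025, 2026.

[11] S. D. Mis, M. Lassas, and M. V. de Hoop, "Semialgebraic neural networks: From roots to representations," arXiv:2501.01564, 2025.

[12] L. González-Vega, H. Lombardi, and L. Mahé, "Virtual roots of real polynomials," *J. Pure Appl. Algebra*, vol. 124, 1998.

[13] G. B. Ermentrout and N. Kopell, "Parabolic bursting in an excitable system coupled with a slow oscillation," *SIAM J. Appl. Math.*, vol. 46, 1986.

[14] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
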